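\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{mythm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\ve}{\varepsilon}
\newcommand{\rel}[1]{\|#1\|_{\mathrm{rel}}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{How Well Can Selfishness Be Aligned in Advance? Optimal Preferences for Convex Quadratic Teams with a Weighted Aggregate}
\author{Claude}
\date{Autonomous unpublished manuscript}
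\maketitle

\begin{abstract}
This paper asks how well selfish members can be aligned with a team objective when their preferences must be fixed before their feasible sets, local costs, and information are known. The shared cost is quadratic and strictly convex, and it couples the members through an aggregate with nonnegative weights. A member's preference may depend only on its own decision and on that aggregate. We first compute the exact worst-case efficiency loss of given convex quadratic preferences, when decisions have at least as many coordinates as there are members. We then prove that quadratic preferences are optimal among all preferences. The optimal loss is a squared spectral distance, which for three or more members vanishes only under equal weights. When every weight is shared by at least two members, we express the optimal loss and preferences explicitly through three scalars. Finally, for large replicated teams, we determine the factor by which knowing the weights improves on an adjustment designed for equal weights. It lies between 1 and 4, and both bounds are sharp. The lower bounds on the loss use decisions of either sign.
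\end{abstract}

\section{Introduction}

In a static team, members with possibly different information choose decisions to minimize one cost~\cite{radner}. Selfish members reach a Nash equilibrium (NE) instead. If each of them can be charged the entire team cost, the conflict disappears~\cite{groves}. Often, however, a member can be charged only on the basis of its own decision and an aggregate, such as the load on a road.

Xu, Parisini, and Malikopoulos~\cite{xpm} study this situation with a weighted aggregate $\sigma(\bu)=\sum_i\sigma_iu_i$. A mediator learns the weights from observed equilibria, as in~\cite{chen}, and then tunes the members' cost parameters by hypergradient steps. The tuned parameters are specific to the feasible sets, and the same is true of other iterative interventions~\cite{grontas,vasileiou}. One example in~\cite{xpm} is different. For linear--quadratic costs and equal weights, it gives a closed-form adjustment that makes the NE team-optimal whatever the feasible sets are. Yet the learning stage is motivated by weights that need not be equal. This suggests a question: what is the best counterpart of that closed form under unequal weights, and how much does it gain from knowing them?

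Several lines of work come close. Angeletos and Pavan~\cite{ap} restore the efficient use of dispersed information among ex ante identical agents by taxes contingent on aggregate outcomes. In routing, tolls that do not depend on the demand or the network are studied in~\cite{cks,fbm}. Inefficiency caused by unequal congestion weights is bounded in~\cite{lcp,lp} through the ratio of the extreme weights, and the optimal tolls of~\cite{lp} are computed from the optimal flow. Optimal local utilities for games with finitely many actions are found by linear programming in~\cite{pcm}, and simple contracts are worst-case optimal in the moral hazard models of~\cite{carroll,dt}. To our knowledge, the best guarantee for a convex team with a weighted aggregate has not been determined.

We determine it for strictly convex quadratic teams with nonnegative weights. The loss is the fraction of the equilibrium cost that the team optimum would save, in the worst case over convex feasible sets, nonnegative convex local costs, and static information structures. The contributions are the following.
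\begin{enumerate}
\item For given convex quadratic preferences, we bound the loss, and the bound is exact when the decision dimension is at least the number $N$ of members (Theorem~\ref{t:fixed}). It is a sharp counterpart, for this model, of the deviation bound in~\cite[Theorem~2]{xpm}.
\item We show that the quadratic parameterization of~\cite{xpm} cannot be improved by any nonlinear function of a member's decision and the aggregate (Theorem~\ref{t:minimax}).
\item We solve the design problem explicitly when every weight is shared by at least two members, and bracket its value otherwise (Theorem~\ref{t:explicit}). In large replicated teams, deterministic interval constraints already force nearly the whole loss (Theorem~\ref{t:det}).
\item We compute, up to an error of order $N^{-1/2}$, the loss of the equal-weight closed form under unequal weights. In the limit of large replicated teams, knowing the weights divides this loss by an explicit factor in $[1,4)$, and both ends are sharp (Theorem~\ref{t:learn} and Corollary~\ref{c:learn}).
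\end{enumerate}

Section~\ref{s:pre} collects the tools, and Section~\ref{s:model} sets up the model. Section~\ref{s:fixed} treats fixed preferences, Section~\ref{s:opt} optimizes them, and Section~\ref{s:learn} evaluates the learning of the weights. Sections~\ref{s:disc} and~\ref{s:conc} contain a discussion and conclusions.

\section{Preliminaries}\label{s:pre}

\noindent\textbf{Notation}: Let $\mathcal N=\{1,\dots,N\}$, let $\one\in\R^N$ be the all-ones vector, and let $\|\cdot\|$ be the Euclidean or spectral norm. A matrix $A\in\R^{N\times N}$ acts on a profile $\bx=(x_1,\dots,x_N)$, $x_i\in\R^n$, by $(A\bx)_i=\sum_jA_{ij}x_j$. We put $\langle\bx,\by\rangle=\sum_ix_i^\top y_i$, with an expectation in front if the profiles are random. For a symmetric $H\succ0$, write
\[
\|\bx\|_H^2=\langle\bx,H\bx\rangle,\qquad \rel{A}=\|H^{-1/2}AH^{-1/2}\|.
\]
Then $|\langle\by,A\bx\rangle|\le\rel{A}\|\bx\|_H\|\by\|_H$. For a real $m$, let $m^{\pm}=\max\{\pm m,0\}$.

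\noindent\textbf{Convex Analysis}: If $A$ is a bounded, strongly monotone linear operator on a Hilbert space and $\eta$ is proper, convex, and lower semicontinuous, then exactly one $u$ satisfies $\langle Au,y-u\rangle+\eta(y)\ge\eta(u)$ for all $y$~\cite{bc}. We also use the duality of the spectral and nuclear norms in the following form.

\begin{lemma}\label{l:dual}
Let $\mathcal A\subseteq\R^{N\times N}$ be nonempty, closed, and convex, and suppose that $d=\min_{A\in\mathcal A}\rel{H-A}>0$. Then there are profiles $\bx,\by$ with entries in $\R^N$ such that $\|\bx\|_H=\|\by\|_H=1$ and $\langle\by,(H-A)\bx\rangle\ge d$ for all $A\in\mathcal A$.
\end{lemma}

\pf The matrices $B=H^{-1/2}(H-A)H^{-1/2}$ form a convex set that misses the open spectral ball of radius $d$. Hence some $Z$ of nuclear norm one has $\operatorname{tr}(Z^\top B)\ge d$ for all of them. Let $Z=\sum_{k=1}^Ns_kp_kq_k^\top$ be a singular value decomposition. Let the $k$-th coordinates of $x_1,\dots,x_N$ form the vector $\sqrt{s_k}H^{-1/2}q_k$, and those of $y_1,\dots,y_N$ the vector $\sqrt{s_k}H^{-1/2}p_k$. Both squared norms equal $\sum_ks_k=1$, and $\langle\by,(H-A)\bx\rangle=\operatorname{tr}(Z^\top B)$. \epf

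\section{Teams with preferences fixed in advance}\label{s:model}

\subsection{Problem formulation}

There are $N\ge2$ members with decisions $u_i\in\R^n$. The team cost is
\begin{equation}\label{e:team}
\C(\bu)=\E\sum_{i=1}^N\big[\alpha\|u_i\|^2+\beta u_i^\top\sigma(\bu)+h_i(u_i)\big],\qquad \sigma(\bu)=\sum_{j=1}^N\sigma_ju_j .
\end{equation}
The mediator knows $\alpha$ and $\beta$ and, until Section~\ref{s:learn}, the weight vector $\bs$. It does not know the following data.

\begin{mydef}[Environment]
An environment assigns to each member $i$ a nonempty closed convex set $\Xi_i\subseteq\R^n$, a convex local cost $h_i:\R^n\to[0,\infty)$, a square-integrable disturbance $\xi_i\in\R^n$, and a signal $\omega_i$. Disturbances and signals have an arbitrary joint law. A strategy is a square-integrable action $a_i\in\Xi_i$ that is a measurable function of $\omega_i$ and of a private uniform random seed, independent of everything else. The resulting decision is $u_i=\xi_i+a_i$. Some strategy profile is assumed to have finite team cost. The environment is \emph{deterministic} if it has no disturbances and no signals.
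\end{mydef}

A \emph{scheme} $\phi=(\phi_1,\dots,\phi_N)$ consists of Borel functions $\phi_i:\R^n\times\R^n\to\R$, each bounded below by a quadratic function. Under $\phi$, member $i$ minimizes
\[
\C_i(\bu)=\E\big[\phi_i(u_i,\sigma(\bu))+h_i(u_i)\big].
\]
Thus $\phi_i$ is the member's preference after all adjustments. We write $\bu^\Diamond$ for the decisions at an NE and $\bu^*$ for team-optimal decisions in the same environment.

\begin{mydef}[Loss]
The loss $L(\phi)$ is the supremum of $1-\C(\bu^*)/\C(\bu^\Diamond)$ over all environments and all NEs with $\C(\bu^\Diamond)>0$. An environment with no NE, even in randomized strategies, contributes the value $1$.
\end{mydef}

Let $v=(N\|\bs\|^2-1)^{1/2}$, which is the coefficient of variation of weights that sum to one, and put
\[
t=\frac{\beta}{2\alpha},\qquad \varrho=\frac{tv}{\sqrt{1+2t}}=\frac{\beta v}{2\sqrt{\alpha(\alpha+\beta)}}.
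\]
The next assumption holds throughout.

\begin{assumption}\label{a:main}
$\alpha,\beta>0$, $\bs\ge0$, $\one^\top\bs=1$, and $\varrho<1$.
\end{assumption}

Dividing all costs by $2\alpha$, we may take $\alpha=1/2$ and $\beta=t$. The quadratic part of~\eqref{e:team} is then $\frac12\|\bu\|_H^2$, where
\[
H=I+t(\one\bs^\top+\bs\one^\top).
\]
The extreme eigenvalues of $H$ are $\mu_\pm=1+t\pm t\sqrt{1+v^2}$, and $\mu_+\mu_-=(1+2t)(1-\varrho^2)$. So $\varrho<1$ says exactly that $H\succ0$. It also gives $\frac12\|\bu^\Diamond-\bu^*\|_H^2\le L(\phi)\,\C(\bu^\Diamond)$, so the loss controls the deviation.

We call a scheme \emph{quadratic} if $\phi_i=\alpha_i\|u_i\|^2+\beta_iu_i^\top\sigma(\bu)$, as in~\cite{xpm}. Its pseudo-gradient is $M\bu$, where
\begin{equation}\label{e:M}
M=\diag(2\alpha_i+\beta_i\sigma_i)+(\beta_1,\dots,\beta_N)^\top\bs^\top .
\end{equation}
The scheme is \emph{convex} if all $M_{ii}\ge0$, so that each member's cost is convex in its own decision. The matrices~\eqref{e:M} fill the linear space
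\[
\mathcal M=\{I-\Lambda+b\bs^\top:\ \Lambda=\diag(\lambda_1,\dots,\lambda_N),\ b\in\R^N\}.
\]

\subsection{Examples}

\noindent\textbf{Example 1.} In the traffic model of~\cite{xpm}, the environment is deterministic, $\Xi_i$ is a polyhedron of nonnegative flows, and $h_i(u_i)=\gamma^\top u_i$ on $\Xi_i$, with $\gamma\ge0$. A bound on $L(\phi)$ holds for all networks, demands, and free-flow costs at once.

\noindent\textbf{Example 2.} With $\Xi_i=\R^n$, $h_i=0$, and jointly Gaussian disturbances and signals, \eqref{e:team} is a quadratic team in the sense of Radner~\cite{radner}. Each member uses its measurements to correct a disturbed state.

\section{Deviation under fixed preferences}\label{s:fixed}

For $M\in\mathcal M$, let $\ve(M)$ be the least $\ve\in[0,1]$ for which some $D=\diag(d_1,\dots,d_N)$ satisfies
\begin{equation}\label{e:D}
1-\ve^2\le d_i\le1\quad(i\in\mathcal N),\qquad \rel{H-DM}\le\ve .
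\end{equation}
The pair $\ve=1$, $D=0$ always qualifies.

\begin{mythm}\label{t:fixed}
Let $\phi$ be a convex quadratic scheme with matrix $M$. Then $L(\phi)\le\ve(M)^2$, and if $\ve(M)<1$, every environment has a unique NE. If $n\ge N$, then $L(\phi)=\ve(M)^2$, and deterministic environments in which each $\Xi_i$ is a line segment suffice to approach this value.
\end{mythm}

\pf \textit{Upper bound}: Let~\eqref{e:D} hold with $\ve<1$. For square-integrable $u_i$, put $\eta_i(u_i)=\E h_i(u_i)$ if $u_i-\xi_i$ is a strategy, and $\eta_i(u_i)=\infty$ otherwise. This function is nonnegative, proper, convex, and lower semicontinuous. Each member solves a convex problem and $d_i>0$. Hence $\bu$ is an NE if and only if
\begin{equation}\label{e:vi}
\langle DM\bu,\by-\bu\rangle+\sum_id_i\eta_i(y_i)\ge\sum_id_i\eta_i(u_i)\quad\text{for all }\by .
\end{equation}
Since $\langle\bx,DM\bx\rangle\ge(1-\ve)\|\bx\|_H^2$, there is exactly one solution $\bu$. For every $\by$ of finite cost,
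\[
\C(\by)-(1-\ve^2)\C(\bu)=\tfrac{\ve^2}{2}\|\bu\|_H^2+\langle H\bu,\by-\bu\rangle+\tfrac12\|\by-\bu\|_H^2+\sum_i\big[\eta_i(y_i)-(1-\ve^2)\eta_i(u_i)\big].
\]
By the bounds on $d_i$ and by~\eqref{e:vi}, the last sum is at least $-\langle DM\bu,\by-\bu\rangle$. The right side is therefore at least $\frac12(\ve\|\bu\|_H-\|\by-\bu\|_H)^2\ge0$.

\textit{Lower bound}: Let $0<\ve<\ve(M)$. Apply Lemma~\ref{l:dual} to $\mathcal A=\{DM:1-\ve^2\le d_i\le1\}$ and pad the entries with zeros to $\R^n$. This gives $\bx,\by$ of unit $H$-norm with $\langle\by,(H-DM)\bx\rangle>\ve$ for all such $D$. Put $m_i=y_i^\top(M\bx)_i$ and
\[
\Xi_i=\{x_i-s\ve y_i:0\le s\le1\},\qquad h_i(x_i-s\ve y_i)=\ve(m_i^-+sm_i).
\]
Extend $h_i$ to $\R^n$ as the positive part of an affine function. When the others play $\bx_{-i}$, the cost of member $i$ is convex in $s$ with derivative $-\ve m_i+\ve m_i=0$ at $s=0$. So $\bx$ is an NE. Take $d_i=1$ if $m_i\ge0$ and $d_i=1-\ve^2$ otherwise. Then
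\[
\C(\bx-\ve\by)-(1-\ve^2)\C(\bx)=\ve^2-\ve\langle\by,H\bx\rangle+\ve\sum_id_im_i=\ve\big(\ve-\langle\by,(H-DM)\bx\rangle\big)<0 .
\]
Thus $L(\phi)>\ve^2$. \epf

\begin{remark}
The upper bound is a local smoothness argument~\cite{rs} with one multiplier per member. Using duality to show that such bounds are tight follows~\cite{nr,pcm}. What matters for design is that $DM\in\mathcal M$ whenever $M\in\mathcal M$. The multipliers can therefore be absorbed into the preferences.
\end{remark}

\section{Optimal preferences}\label{s:opt}

\subsection{Quadratic schemes are optimal}

Define, by a semidefinite program,
\begin{equation}\label{e:star}
\ve_\star=\min_{M\in\mathcal M}\rel{H-M}.
\end{equation}
A small positive multiple of $I$ shows that $\ve_\star<1$.

\begin{mythm}\label{t:minimax}
For every $n\ge1$, every scheme satisfies $L(\phi)\ge\ve_\star^2$. Equality holds for the quadratic scheme given by any minimizer of~\eqref{e:star}.
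\end{mythm}

\pf A minimizer $M$ has a positive definite symmetric part, so its scheme is convex. Theorem~\ref{t:fixed} with $D=I$ bounds its loss by $\ve_\star^2$.

For the lower bound, let $\ve_\star>0$ and apply Lemma~\ref{l:dual} to $\mathcal M$. Since $\mathcal M$ is a linear space, $\langle\by,A\bx\rangle=0$ for all $A\in\mathcal M$. Hence
\begin{equation}\label{e:orth}
y_i^\top x_i=0,\qquad y_i^\top\sigma(\bx)=0\quad(i\in\mathcal N),\qquad \langle\by,H\bx\rangle\ge\ve_\star .
\end{equation}
Identify $\R$ with the first axis of $\R^n$, and take $\Xi_i=\R$ and $h_i=0$. With $g$ standard Gaussian in $\R^N$, let $\xi_i=x_i^\top g$ and $\omega_i=y_i^\top g$. By~\eqref{e:orth}, $\omega_i$ is independent of the pair $(\xi_i,\sigma(\boldsymbol\xi))$.

First remove the signals. If the resulting environment has no NE, then $L(\phi)=1$. Otherwise, let $\boldsymbol a$ be an NE there. It depends only on the seeds. Now restore the signals. Any deviation $a_i'$ is a function of $\omega_i$ and the $i$-th seed, so it is independent of $(\xi_i,\sigma(\boldsymbol\xi),\boldsymbol a_{-i})$. These variables and $a_i'$ determine the cost of member $i$. The deviation thus costs the same as a signal-free strategy with the same law, and $\boldsymbol a$ remains an NE.

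As $\boldsymbol\xi$ is centered and independent of $\boldsymbol a$, this NE has team cost $\frac12\|\bx\|_H^2+\frac12\|\boldsymbol a\|_H^2\ge\frac12$. The actions $-\ve_\star\omega_i$ have team cost $\frac12\|\bx-\ve_\star\by\|_H^2\le\frac12(1-\ve_\star^2)$. \epf

In this environment the signals are valuable to the team. However, no signal says anything about the two quantities on which its holder can be charged.

\begin{corollary}\label{c:zero}
For $N\ge3$, a scheme with zero loss exists if and only if all weights are equal.
\end{corollary}

\pf We have $H\in\mathcal M$ if and only if some $b$ satisfies $(b_i-t)\sigma_j=t\sigma_i$ for all $j\ne i$. Under equal weights, $b=2t\one$ works. Conversely, if $\sigma_i>0$, these equations force all other weights to be equal and positive. Applying this to a second index gives the claim. \epf

\subsection{Explicit solution}

From here through Section~\ref{s:learn}, let $N\ge3$ and $v>0$, so that $\ve_\star>0$. We say that the weights are \emph{repeated} if every value $\sigma_i$ is shared by at least two members.

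For a nonempty $J\subseteq\mathcal N$, call $\ve\in(0,1)$ \emph{admissible for $J$} if some $w>0$ and $c\in\R$ satisfy
\begin{equation}\label{e:adm}
t\sum_{i\in J}\max\{p_i^2,r_i^2\}\le2w\ve,\qquad p_i=1-c\sigma_i,\quad r_i=w\sigma_i-\ve .
\end{equation}
For fixed $\ve$, this is a convex condition in two variables. Let $\hat\ve_J$ be the infimum of the admissible values, and write $\hat\ve=\hat\ve_{\mathcal N}$.

\begin{mythm}\label{t:explicit}
Let $N\ge3$ and $v>0$.
\begin{enumerate}[(i)]
\item We have $0<\hat\ve\le\varrho$, and~\eqref{e:adm} holds for $J=\mathcal N$, $\ve=\hat\ve$, and some $c\ge w>0$. With these values, the quadratic scheme
\begin{equation}\label{e:rule}
\beta_i=\beta\big(1-\ve^2+(c-\ve w)\sigma_i\big),\qquad
\alpha_i=\alpha\Big(1+\frac{\ve p_ir_i}{\max\{p_i^2,r_i^2\}}\Big)-\frac{\beta_i\sigma_i}{2}
\end{equation}
has loss at most $\hat\ve^2$, where $0/0=0$.
\item If the weights are repeated, then $\ve_\star=\hat\ve$, so~\eqref{e:rule} is optimal among all schemes.
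\item For arbitrary weights, $\min_{|J|=N-2}\hat\ve_J\le\ve_\star\le\hat\ve$.
\end{enumerate}
\end{mythm}

The proof uses an identity and two lemmas. For $x,y\in\R^N$, abbreviate
\[
S=\bs^\top x,\qquad T=\bs^\top y,\qquad U=\one^\top(x-\ve y).
\]
For $M=I-\Lambda+b\bs^\top$, the bound $\rel{H-M}\le\ve$ holds if and only if the form
\[
\Gamma(x,y)=\ve\|x\|_H^2+\ve\|y\|_H^2-2y^\top(H-M)x
\]
is nonnegative. Expanding it gives
\begin{equation}\label{e:Gamma}
\Gamma=\sum_iq_i-2tTU+2S\big[t\ve U-t(1-\ve^2)\one^\top y+b^\top y\big],\qquad q_i=\ve x_i^2+\ve y_i^2-2\lambda_ix_iy_i .
\end{equation}

\begin{lemma}\label{l:sep}
If $\ve\in(0,1)$ is not admissible for $J$, then some $x,y$ supported on $J$ satisfy
\begin{equation}\label{e:wit}
S=0,\qquad 2tTU>\ve\sum_i(|x_i|+|y_i|)^2 .
\end{equation}
Consequently, if $\rel{H-M}\le\ve$ and $|\lambda_i|\le\ve$ for all $i\in J$, then $\ve$ is admissible for $J$.
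\end{lemma}

\pf If all weights in $J$ vanish, a large $w$ satisfies~\eqref{e:adm}. So assume that some weight in $J$ is positive and that~\eqref{e:wit} has no solution. We show that $\ve$ is admissible.

Equip the pairs $(x,y)$ supported on $J$ with the norm $\nu=(\sum_i(|x_i|+|y_i|)^2)^{1/2}$. The planar set $P=\{(T,U):\nu\le1,\ S=0\}$ is convex and symmetric. It misses the open convex set $O=\{T>0,\ U>0,\ 2tTU>\ve\}$. Choose a nonzero linear form whose supremum on $P$ is at most its infimum on $O$. Its coefficients are nonnegative, since it is bounded below on $O$. If one of them vanished, the infimum would be zero. This is impossible, because $P$ contains points with $T>0$ and points with $U>0$ (take $x=0$). So the form may be written $U+wT$ with $w>0$, and its infimum on $O$ is $\sqrt{2w\ve/t}$.

Thus $U+wT$ has norm at most $\sqrt{2w\ve/t}$ on the hyperplane $S=0$. By the Hahn--Banach theorem, some extension
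\[
U+wT-cS=\sum_{i\in J}(p_ix_i+r_iy_i)
\]
obeys the same bound on the whole space. Its squared dual norm is $\sum_{i\in J}\max\{p_i^2,r_i^2\}$, which gives~\eqref{e:adm}.

For the last claim, $\Gamma\ge0$ and~\eqref{e:Gamma} give $2tTU\le\sum_iq_i\le\ve\nu^2$ whenever $S=0$. \epf

\begin{lemma}\label{l:double}
The matrix $M_0=I+2t\one\bs^\top$ satisfies $\rel{H-(1-\varrho^2)M_0}=\varrho$.
\end{lemma}

\pf We have $M_0=H+W$, where $W=t(\one\bs^\top-\bs\one^\top)$ is skew-symmetric. The plane $\mathcal P=\operatorname{span}\{\one,\bs\}$ is invariant under $H$ and $W$, and $W$ vanishes on $\mathcal P^\perp$. On $\mathcal P$, their determinants are $\mu_+\mu_-$ and $t^2v^2$. Hence $K=H^{-1/2}WH^{-1/2}$ acts on $\mathcal P$ as $k$ times a quarter turn, where $k^2=t^2v^2/(\mu_+\mu_-)=\varrho^2/(1-\varrho^2)$. The square of the required norm is
\[
\|\varrho^2I-(1-\varrho^2)K\|^2=\varrho^4+(1-\varrho^2)^2k^2=\varrho^2 .
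\]
\epf

\noindent\textbf{Proof of Theorem~\ref{t:explicit}.}
(i) The matrix $(1-\varrho^2)M_0$ has $\lambda_i=\varrho^2\le\varrho$. By Lemmas~\ref{l:sep} and~\ref{l:double}, $\varrho$ is admissible for every $J$. For $J=\mathcal N$, the triples $(\ve,w,c)\in[0,\varrho]\times[0,\infty)\times\R$ satisfying~\eqref{e:adm} form a compact set, since one positive weight bounds $w$ and then $c$. None has $w\ve=0$, as this would force every $p_i=0$ and hence equal weights. So the infimum is positive and attained.

If $c<w$, replace $c$ by $w$. This does not increase $|p_i|$ when $w\sigma_i\le1$, and otherwise the new value $|p_i|=w\sigma_i-1$ is at most $r_i$. We may therefore take $c\ge w$.

Write $\kappa_i=\max\{p_i^2,r_i^2\}$. The scheme~\eqref{e:rule} has $\lambda_i=-\ve p_ir_i/\kappa_i$ and $b=t(1-\ve^2)\one+t(c-\ve w)\bs$. Comparing coefficients gives $q_i\ge\ve(p_ix_i+r_iy_i)^2/\kappa_i$. By the Cauchy--Schwarz inequality and~\eqref{e:adm},
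\[
\sum_iq_i\ge\frac{t}{2w}(U+wT-cS)^2 .
\]
Substituting into~\eqref{e:Gamma} yields
\begin{align*}
\frac{\Gamma}{t}&\ge\frac{(U+wT-cS)^2}{2w}-2TU+2\ve SU+2(c-\ve w)ST\\
&=\frac{\big(U-wT-(c-2\ve w)S\big)^2}{2w}+2\ve(c-\ve w)S^2\ \ge\ 0 .
\end{align*}
Thus $\rel{H-M}\le\hat\ve$. It follows that $\ve_\star\le\hat\ve$, and Theorem~\ref{t:fixed} with $D=I$ bounds the loss.

(iii) Let $M=I-\Lambda+b\bs^\top$ minimize~\eqref{e:star}. For $i\ne j$, choose $x\ne0$ supported on $\{i,j\}$ with $\bs^\top x=0$. Then
\[
|\lambda_ix_i^2+\lambda_jx_j^2|=|x^\top(H-M)x|\le\ve_\star(x_i^2+x_j^2).
\]
So at most one $\lambda_i$ exceeds $\ve_\star$, and at most one is below $-\ve_\star$. By Lemma~\ref{l:sep}, $\ve_\star$ is admissible for some $J$ with $|J|=N-2$.

(ii) Average $(\Lambda,b)$ over the permutations that preserve $\bs$. They also preserve $H$, so we obtain a minimizer with $\lambda_i=\lambda_j$ whenever $\sigma_i=\sigma_j$. For repeated weights, the last display then gives
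\begin{equation}\label{e:lam}
|\lambda_i|\le\ve_\star\quad\text{for all }i\in\mathcal N .
\end{equation}
Lemma~\ref{l:sep} now shows that $\hat\ve\le\ve_\star$. \epf

\subsection{A deterministic worst case}

The \emph{$m$-fold replica} of a team replaces member $i$ by $m$ members of weight $\sigma_i/m$. It has the same $v$, $\varrho$, and $\mu_\pm$. It also has the same $\hat\ve$, as one sees by replacing $(w,c)$ with $(mw,mc)$. By Theorem~\ref{t:explicit}, its optimal loss is $\hat\ve^2$ for every $m\ge2$. For large $m$, private information is not needed to approach this loss.

\begin{mythm}\label{t:det}
Let $N\ge3$, $v>0$, and $0<\ve<\hat\ve$. For all large $m$, the $m$-fold replica has two deterministic environments such that every scheme loses more than $\ve^2$ in one of them. In both, the local costs vanish and each feasible set is a point or a compact interval on one coordinate axis.
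\end{mythm}

\pf Take $x,y$ from~\eqref{e:wit} with $J=\mathcal N$. We have
\[
\inf_{0<\theta<1}\Big(\frac{x_i^2}{\theta}+\frac{y_i^2}{1-\theta}\Big)=(|x_i|+|y_i|)^2 .
\]
So for large $m$ there are $\theta_i\in(0,1)$, with $m\theta_i$ an integer, such that $2tTU>\ve\sum_i\big(x_i^2/\theta_i+y_i^2/(1-\theta_i)\big)$.

Call $m\theta_i$ copies of member $i$ \emph{pinned} and the others \emph{free}. Let $(\tilde x_j,\tilde y_j)$ be $(x_i/\theta_i,0)$ for a pinned copy $j$, and $(0,y_i/(1-\theta_i))$ for a free one. In the replica, $\sigma(\tilde x)=0$ and
\[
2\tilde y^\top H\tilde x-\ve\|\tilde x\|_H^2-\ve\|\tilde y\|_H^2=m\Big[2tTU-\ve\sum_i\Big(\frac{x_i^2}{\theta_i}+\frac{y_i^2}{1-\theta_i}\Big)\Big]>0 .
\]
Hence $\|\tilde x-\ve\tilde y\|_H^2<(1-\ve^2)\|\tilde x\|_H^2$.

Give each free member the interval $[-|\tilde y_j|,|\tilde y_j|]$. Give the pinned members the sets $\{\tilde x_j\}$ in one environment and $\{-\tilde x_j\}$ in the other. Both optimal costs are below $\frac12(1-\ve^2)\|\tilde x\|_H^2$. The pinned members contribute zero to the aggregate, so the free members play the same game in both environments. If it has no NE, the loss is $1$. Otherwise, let $\boldsymbol a$ be an NE of it, extended by zeros. The two equilibrium costs $\frac12\|\boldsymbol a\pm\tilde x\|_H^2$ have average at least $\frac12\|\tilde x\|_H^2$, so one of them is at least this large. \epf

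\section{The value of learning the weights}\label{s:learn}

Let $\phi^{\rm eq}$ be the quadratic scheme with
\[
\alpha_i=\alpha-\beta/N,\qquad\beta_i=2\beta .
\]
This is the closed form that~\cite{xpm} derives for equal weights. A mediator can use it without knowing $\bs$.

\begin{mythm}\label{t:learn}
Let $N\ge3$ and $v>0$, and put $\delta=2tv/(\mu_-\sqrt N)$.
\begin{enumerate}[(i)]
\item $\varrho-2\delta\le\sqrt{L(\phi^{\rm eq})}\le\varrho+\delta$.
\item $\ve_\star\le\varrho$, with equality if all nonzero weights are equal.
\item If the weights are repeated, then
\[
\ve_\star\ge\frac{\varrho}{1+\sqrt{\alpha/(\alpha+\beta)}}>\frac{\varrho}{2},
\]
and the constant $1/2$ cannot be increased.
\end{enumerate}
\end{mythm}

\pf (i) The matrix of $\phi^{\rm eq}$ is $M=M_0+R$, where $R=2t\diag(\sigma_i-1/N)$. Since $\|\bs-\one/N\|=v/\sqrt N$, we have $\rel{R}\le\delta$. If $\varrho+\delta<1$, Lemma~\ref{l:double} shows that~\eqref{e:D} holds with $\ve=\varrho+\delta$ and $D=(1-\varrho^2)I$. The scheme is then convex, and Theorem~\ref{t:fixed} gives the upper bound. Otherwise that bound is trivial.

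For the lower bound, assume $2\delta<\varrho$. Then $M$ has a positive definite symmetric part. Use $\mathcal P$, $W$, $K$, and $k$ from Lemma~\ref{l:double}, and let $\zeta$ be standard Gaussian on $\mathcal P$. On the first axis, take $\Xi_i=\R$, $h_i=0$, $\boldsymbol\xi=M^{-1}\zeta$, and $\boldsymbol\omega=W\zeta$. We have $\E[\omega_i\zeta_i]=W_{ii}=0$. So the marginal cost $(M\boldsymbol\xi)_i=\zeta_i$ is centered and independent of $\omega_i$, and the zero actions form an NE.

Let $\boldsymbol\xi^0=M_0^{-1}\zeta$ and $g=H^{-1/2}\zeta\in\mathcal P$. Then $H^{1/2}\boldsymbol\xi^0=(I+K)^{-1}g=(g-Kg)/(1+k^2)$. Skew maps of a plane are proportional, so $H^{1/2}\boldsymbol\omega=H^{1/2}WH^{1/2}g$ is a fixed nonzero multiple of $Kg$. Hence some multiple $\by$ of $\boldsymbol\omega$ with $\|\by\|_H=1$ satisfies
\[
\langle\by,H\boldsymbol\xi^0\rangle=\frac{k}{\sqrt{1+k^2}}\|\boldsymbol\xi^0\|_H=\varrho\|\boldsymbol\xi^0\|_H .
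\]
Moreover, $\boldsymbol\xi^0-\boldsymbol\xi=M_0^{-1}R\boldsymbol\xi$ has $H$-norm at most $\delta\|\boldsymbol\xi\|_H$, because $\|(I+K)^{-1}\|\le1$. Therefore $\langle\by,H\boldsymbol\xi\rangle\ge(\varrho-2\delta)\|\boldsymbol\xi\|_H$. The actions $-\langle\by,H\boldsymbol\xi\rangle\by$ are feasible and save at least a fraction $(\varrho-2\delta)^2$ of the equilibrium cost.

(ii) The inequality is Lemma~\ref{l:double}. Let $z=\one-\bs/\|\bs\|^2$. Then
\[
\bs^\top z=0,\qquad \one^\top z=\|z\|^2=\|z\|_H^2,\qquad \|\bs\|\|z\|=v,\qquad \|\bs\|_H^2=(1+2t)\|\bs\|^2 .
\]
Every minimizer of~\eqref{e:star} thus satisfies
\begin{equation}\label{e:test}
tv^2+\sum_i\lambda_i\sigma_iz_i=\bs^\top(H-M)z\le\ve_\star v\sqrt{1+2t}.
\end{equation}
If all nonzero weights are equal, then $\sigma_iz_i=0$ for every $i$, and $\ve_\star\ge\varrho$.

(iii) For the minimizer in~\eqref{e:lam}, the sum in~\eqref{e:test} is at least $-\ve_\star v$. Hence $\ve_\star\ge tv/(1+\sqrt{1+2t})$, which is the stated bound. For sharpness, take eight weights $1/12$ and two weights $1/6$, so that $v=1/3$. For $t\le3$, let $c=9$, $w=3$, and $\ve=t/6$. Then $p_i$ is $1/4$ or $-1/2$, $|r_i|\le|p_i|$, and $\sum_ip_i^2=1$. So~\eqref{e:adm} holds, and $\ve_\star/\varrho\le\frac12\sqrt{1+2t}$, which tends to $1/2$ as $t\to0$. \epf

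Under replication, $\delta$ tends to zero while $\varrho$ and $\hat\ve$ stay fixed. Theorems~\ref{t:minimax}, \ref{t:explicit}, and~\ref{t:learn} therefore give the following.

\begin{corollary}\label{c:learn}
Let $N\ge3$ and $v>0$. In the $m$-fold replica,
\[
\lim_{m\to\infty}\frac{L(\phi^{\rm eq})}{\min_\phi L(\phi)}=\frac{\varrho^2}{\hat\ve^2}\in[1,4).
\]
The value $1$ is attained when all nonzero weights are equal, and values arbitrarily close to $4$ occur.
\end{corollary}

\begin{remark}
The constant $1/(1-\varrho^2)=\|I+K\|^2$ is the measure of asymmetry that Perakis~\cite{perakis} uses to bound the price of anarchy, evaluated at $M_0$. Theorem~\ref{t:learn}(ii) shows that here it is also a barrier. For some weights, no scheme guarantees a smaller cost ratio, even if it is nonlinear and knows $\bs$.
\end{remark}

\section{Discussion}\label{s:disc}

The model of~\cite{xpm} allows matrices $Q(\alpha),Q(\beta)\succ0$ in place of $\alpha I,\beta I$. A common linear change of the decisions turns them into $\frac12I$ and $\diag(t_1,\dots,t_n)$. If the quadratic part of the team cost is strictly convex, the optimal loss is the largest value of $\ve_\star^2$ over $t\in\{t_1,\dots,t_n\}$. Indeed, the upper bound of Theorem~\ref{t:fixed} with $D=I$ applies to the scheme that is optimal in each coordinate, and the environment of Theorem~\ref{t:minimax} uses only one coordinate.

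The guarantees can be quite strong. Take the values $\alpha=2$, $\beta=0.3$ and the weights $(0.4,0.3,0.2,0.1)$, which appear in the experiments of~\cite{xpm}. Then $\varrho<0.0313$ and $\delta<0.0338$. On every network and for all demands, the scheme~\eqref{e:rule} loses less than $0.1\%$, and $\phi^{\rm eq}$ loses less than $0.43\%$ without any learning.

On one fixed network, \cite{xpm} finds adjusting only the $\alpha_i$ more effective than adjusting only the $\beta_i$. Across environments, the order is reversed for large teams with equal weights and $n\ge N$. The choice $\alpha_i=\alpha$, $\beta_i=2\beta$ gives $M=H+(2t/N)I$, so $\sqrt L\le2t/N$. Suppose instead that $\beta_i=\beta$ and the scheme is convex. Averaging $DM$ in~\eqref{e:D} over permutations gives $aI+td\one\bs^\top$ with $d\le1$. Its eigenvalues relative to $H$ are $a$ and $(a+td)/(1+2t)$. Both must lie within $\ve$ of $1$, which forces $\sqrt L\ge t/(2+2t)$ for every $N$.

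Three limits of the results should be noted. First, the lower bounds use decisions of either sign, so the guarantees remain valid for nonnegative flows but need not be tight there. Second, without repeated weights, the exact optimum is given by the semidefinite program~\eqref{e:star}, and we do not claim that~\eqref{e:rule} attains it or that the factor $4$ applies. Third, Corollary~\ref{c:learn} concerns preferences fixed in advance. It does not limit the benefit of learning when the mediator tunes to one known environment.

\section{Conclusions}\label{s:conc}

For strictly convex quadratic teams with a nonnegatively weighted aggregate, we found the smallest efficiency loss that preferences fixed in advance can guarantee. Quadratic preferences attain it. Under repeated weights they are explicit, and the interaction coefficient is an affine function of the member's weight. In large replicated teams, knowing the weights improves on the equal-weight adjustment by a factor below four. Nonquadratic interaction terms and dynamic information structures remain open.

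\end{document}
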